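# Near-Optimal Convergence Rates for Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surendran, Godichon-Baggioni and Le Corff obtained the rate $\mathcal O(\log n/\sqrt n)$ for the squared gradient of the expected ELBO of a Variational Autoencoder (VAE) with bounded weights. General results on variance reduction give $n^{-2/3}$. We show that, for a fixed architecture, the optimal exponent is $1$. Consider a Deep Gaussian VAE with sigmoid, tanh, softplus or soft-clipping activations, and data with moments of all orders. A projected variance-reduced method reaches a squared stationarity residual of $\mathcal O(n^{-1+\eta})$ in $n$ gradient evaluations, for every $\eta>0$. For bounded or sub-exponential data the rate is $1/n$ up to logarithms, and no estimator can beat $1/n$. The unmodified SGD and Adam recursions, suitably tuned, reach $\mathcal O(n^{-2/3+\eta})$. We assume no convexity, Łojasiewicz inequality or nondegeneracy. The proofs bound the length of the optimization path by a quantitative Sard theorem. The constants and the powers of the logarithms depend on the number of parameters.

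## 1 INTRODUCTION

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) are trained by stochastic gradient ascent on the Evidence Lower Bound (ELBO). This objective is not concave, so guarantees are usually stated in terms of stationarity. Surendran et al. (2025), cited below as [SGL], give the rate $\mathcal O(\log n/\sqrt n)$ for SGD and Adam. They apply it to Deep Gaussian VAE whose weights are assumed to stay bounded (their Theorems 3.2, 3.3 and 3.6). Related analyses treat black-box variational inference (Kim et al., 2023; Labarrière et al., 2026), VAE for mixed-effects models (Rohleff and Schropp, 2026), and exact gradient descent on networks with unbounded weights (Mu and Klabjan, 2026).

Faster rates can be imported from stochastic optimization. With a Lipschitz Hessian, variants of SGD and Adam reach $n^{-4/7}$ on the scale of the squared gradient (Fang et al., 2019; Ahn and Cutkosky, 2024). Recursive variance reduction reaches $n^{-2/3}$ (Nguyen et al., 2017; Fang et al., 2018), and this is the best dimension-free rate under mean-square smoothness (Arjevani et al., 2023). Fatkhullin et al. (2022) go further under a global Kurdyka–Łojasiewicz inequality, which rules out suboptimal stationary points.

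Two other routes lead towards $1/n$. Uniform convergence of empirical gradients (Mei et al., 2018) controls the number of data points, but not the number of gradient evaluations. One can also estimate a very smooth objective on a grid covering the parameter set (Heinrich and Sindambiwe, 1999) and optimize the estimate globally. This costs exponentially many evaluations in the dimension on every instance. We study local methods with linear memory.

Our analysis starts from the observation that the cost of such methods is proportional to the length of their path. Bounds on this length are classical for analytic and definable functions (Kurdyka, 1998; Absil et al., 2005; Josz, 2023). They cannot be applied directly here, because the Gaussian expectation destroys analyticity. For example, $u\mapsto\mathbb E[\tanh^2(uZ)]$ with $Z\sim\mathcal N(0,1)$ is the reconstruction error of a one-neuron decoder at $x=0$. Its Taylor coefficient of order $2k$ at $0$ is that of $\tanh^2$ multiplied by $(2k-1)!!$, so the series has radius of convergence zero. We use instead the idea of Yomdin (1983) that a function close to a polynomial has few near-critical values.

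Our contributions are the following.

- We bound the length of ascent sequences by the measure of the near-critical values of the ELBO (Proposition 3.1). For a $C^\infty$ ELBO, this bound grows more slowly than any power of the inverse accuracy (Proposition 3.2).
- We derive non-asymptotic bounds for a projected variance-reduced method (Theorem 3.3), and for SGD and Adam (Theorem 3.4).
- For Deep Gaussian VAE, these give the rates $n^{-1+\eta}$ and $n^{-2/3+\eta}$ (Theorem 3.5). The first requires no assumption on the iterates, and its exponent is optimal (Proposition 3.6).
- The same rates hold for $\beta$-VAE and IWAE (Corollary 3.7).

## 2 NOTATION AND BACKGROUND

**Notations.** The decoder and encoder parameters form a vector $w=(\theta,\phi)\in\mathbb R^d$, with Euclidean norm $\|w\|$. This vector is divided into blocks, namely weight matrices and bias vectors, and $\|w\|_\infty$ is the largest spectral norm of a block. For $a>0$, let
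$$\mathsf W=\{w:\|w\|_\infty\le a\}.$$
This compact convex set contains the parameter set of [SGL]. The Euclidean projection $\Pi$ onto $\mathsf W$ truncates singular values at $a$. We write $N_{\mathsf W}(w)$ for the normal cone at $w$, and $\mathrm{Leb}$ for Lebesgue measure on $\mathbb R$.

**Background.** For a data distribution $\pi$, the expected ELBO is
$$\mathcal L(w)=\mathbb E_{x\sim\pi}\,\mathbb E_{z\sim q_\phi(\cdot|x)}\left[\log\frac{p_\theta(x,z)}{q_\phi(z|x)}\right].$$
A sample $\xi=(x,\varepsilon^{(1)},\dots,\varepsilon^{(K)})$ consists of a data point and $K$ independent reparameterization noises. An *evaluation* is one computation of a gradient estimator $g(w;\xi)$, which may be the pathwise or the score function estimator. Stationarity on $\mathsf W$ is measured by the residual
$$s(w)=\operatorname{dist}\big(\nabla\mathcal L(w),N_{\mathsf W}(w)\big).$$
We have $s(w)\le\|\nabla\mathcal L(w)\|$, with equality in the interior of $\mathsf W$.

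Let $g_{k+1}$ be the average of $g(w_k;\xi)$ over $B$ fresh samples. Adam (Kingma and Ba, 2015), in the form studied in [SGL], starts from $m_0=v_0=0$ and iterates coordinatewise
$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_{k+1},\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_{k+1}^2,\\
w_{k+1}&=w_k+\gamma\,(v_{k+1}+\delta)^{-1/2}m_{k+1}.
\end{aligned}\tag{1}
$$
We allow $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $\delta>0$. SGD is the case $\beta_1=0$, $\beta_2=\delta=1$.

## 3 FAST RATES FOR VAE

### 3.1 Convergence Analysis in the General Setting

**Assumption 1.** The ELBO is $C^1$ near $\mathsf W$. There are $L,G>0$ such that, for all $w,w'\in\mathsf W$,
$$\mathbb E[g(w;\xi)]=\nabla\mathcal L(w),\qquad \mathbb E\|g(w;\xi)\|^2\le G^2,\qquad\|\nabla\mathcal L(w)-\nabla\mathcal L(w')\|\le L\|w-w'\|.$$

**Assumption 2.** For all $w,w'\in\mathsf W$, $\ \mathbb E\|g(w;\xi)-g(w';\xi)\|^2\le L^2\|w-w'\|^2$.

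Assumption 2 is used only for variance reduction. Let $D=\max_{\mathsf W}\mathcal L-\min_{\mathsf W}\mathcal L$. For $r>0$, define
$$V(r)=\mathrm{Leb}\big\{t\in\mathcal L(\mathsf W):\ |t-\mathcal L(w)|\le r^2/L\text{ for some }w\in\mathsf W\text{ with }s(w)\le r\big\},$$
$$\Lambda(r)=\int_r^\infty \frac{V(t)}{t^2}\,\mathrm dt .$$
The set defining $V(r)$ is compact, since $s$ is lower semicontinuous. We call $\Lambda$ the *critical length*, because of the following bound.

**Proposition 3.1.** *Let Assumption 1 hold, and let $A\ge1$ and $r>0$. Suppose that $u_0,\dots,u_J\in\mathsf W$ and $r_0,\dots,r_{J-1}\ge r$ satisfy, for all $j<J$,*
$$\mathcal L(u_{j+1})-\mathcal L(u_j)\ge \frac{r_j^2}{AL},\qquad\min\{s(u_j),s(u_{j+1})\}\le r_j.$$
*Then $\sum_{j<J} r_j\le AL\,\Lambda(r)$.*

For a gradient method, the $j$-th step has length of order $r_j/L$, so the whole path has length $\mathcal O(\Lambda(r))$. This is a finite-accuracy analogue of the length bounds of Kurdyka (1998) and Bolte et al. (2010).

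**Proposition 3.2.** *Under Assumption 1, $\Lambda(r)\le D/r$. If moreover $\mathcal L$ is $C^\infty$ near $\mathsf W$, then $\Lambda(r)=\mathcal O(r^{-\eta})$ as $r\to0$, for every $\eta>0$.*

The first bound leads to the classical exponents, and the second is the source of our improvement.

Algorithm 1, given in Appendix A, is projected gradient ascent with a recursive gradient estimate. The number of samples used to update the estimate is proportional to the length of the last step. The algorithm needs $L$, $G$ and the budget $n$, but no knowledge of $\Lambda$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. For every $w_0\in\mathsf W$ and every budget of $n\ge2$ evaluations, the output $\hat w_n$ of Algorithm 1 satisfies*
$$\mathbb E\big[s(\hat w_n)^2\big]\le C_0\left(\frac{G^2\log n}{n}+\min\left\{\frac{GL\,\Lambda(G/\sqrt n)\log n}{n},\ \Big(\frac{GLD\log n}{n}\Big)^{2/3}\right\}\right),$$
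*where $C_0$ is an absolute constant.*

The second entry of the minimum is the known dimension-free rate, up to a logarithm. The first is $\mathcal O(n^{-1+\eta})$ for every $C^\infty$ ELBO.

We now turn to recursion (1), run for $n$ iterations with no projection or clipping. Let $\Omega$ be the event that $w_0,\dots,w_n\in\mathsf W$. The bounded-parameter setting of [SGL] corresponds to $\mathbb P(\Omega)=1$. Given a block length $T\in\{1,\dots,n\}$, we output $\tilde w_n=w_{jT}$, where $j$ minimizes $\|w_{(j+1)T}-w_{jT}\|$ over $0\le j<\lfloor n/T\rfloor$.

**Theorem 3.4.** *Let Assumption 1 hold, and suppose that $\mathbb E\|g(w;\xi)\|^q\le G_q^q$ on $\mathsf W$ for some $q\ge2$. Set $\bar G=n^{2/q}G_q$. Set $\kappa=(1+\bar G^2/\delta)^{1/2}$ if $\beta_2<1$, and $\kappa=1$ if $\beta_2=1$. Run (1) with $\gamma=\sqrt\delta/(16\kappa LT)$. Then, for every $r>0$,*
$$\mathbb E\big[\|\nabla\mathcal L(\tilde w_n)\|^2\mathbf 1_\Omega\big]\le C_0\,\kappa^6\left(r+\frac{LT\Lambda(r)}{n}+e_n\right)^2+\frac{2G^2}{n},$$
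*where $C_0$ is an absolute constant and*
$$e_n=\bar G\left(2\sqrt{\frac q{TB}}+\frac{2\beta_1/T+(1-\beta_2)\kappa^2}{1-\beta_1}\right).$$

With $\Lambda(r)\le D/r$, the choice $T\approx\sqrt n$ gives the exponent $1/2$, up to factors $n^{\mathcal O(1/q)}$. With $\Lambda(r)=\mathcal O(r^{-\eta})$, the choice $T\approx n^{2/3}$ raises it to $2/3$.

For Adam, $\beta_1$ may stay fixed, but we let $\beta_2$ tend to one, which [SGL] do not. Some restriction is necessary: with fixed batch size and fixed $\beta_1<\sqrt{\beta_2}<1$, Adam can fail even on convex stochastic problems (Reddi et al., 2018, Theorem 3).

### 3.2 Deep Gaussian VAE

Take the prior $\mathcal N(0,\mathrm I_{d_z})$ and
$$p_\theta(x|z)=\mathcal N\big(x;G_\theta(z),c^2\mathrm I_{d_x}\big),\qquad q_\phi(z|x)=\mathcal N\big(z;\mu_\phi(x),\operatorname{Diag}(\mathrm e^{l_\phi(x)})\big).$$
Here $c>0$ is fixed, and $G_\theta$ and $(\mu_\phi,l_\phi)$ are fully connected networks of any depth and width.

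**Assumption 3.** Each activation extends to a holomorphic function with bounded derivative on a strip $\{|\operatorname{Im}\zeta|<\rho_0\}$. The activation that outputs the log variances $l_\phi$ is bounded on $\mathbb R$.

The sigmoid $f$ is holomorphic and bounded on $\{|\operatorname{Im}\zeta|<\pi/2\}$, and $f'=f(1-f)$. Hence the sigmoid, tanh and softplus satisfy the strip condition. So does the soft-clipping function of [SGL], which is a difference of two rescaled softplus functions plus a constant. The identity is also allowed, so $G_\theta$ and $\mu_\phi$ need not be bounded.

**Theorem 3.5.** *Consider a Deep Gaussian VAE satisfying Assumption 3, with the pathwise or the score function estimator. Suppose that $\pi$ has moments of all orders. Then Assumptions 1 and 2 hold, and for every $\eta>0$:*

*(i) From any $w_0\in\mathsf W$, Algorithm 1 satisfies*
$$\mathbb E\big[s(\hat w_n)^2\big]=\mathcal O\big(n^{-1+\eta}\big).$$

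*(ii) Fix $B$, $\beta_1$ and $\delta$, and let $1-\beta_2\le n^{-1/3}$. Tune SGD or Adam as in Theorem 3.4, with $T=\lceil n^{2/3}\rceil$ and a large enough fixed $q$. Then*
$$\mathbb E\big[\|\nabla\mathcal L(\tilde w_n)\|^2\mathbf 1_\Omega\big]=\mathcal O\big(n^{-2/3+\eta}\big).$$

*If $\mathbb E_\pi[\mathrm e^{\|x\|/R}]\le2$ for some $R>0$, the bound in (i) improves to*
$$\mathcal O\left(\frac{(\log n)^{4d+6}}{n}\right).$$
*In that case the bound in (ii), with $q=2+\log n$, is $n^{-2/3}(\log n)^{\mathcal O(d)}$. All constants depend on $\pi$ only through bounds on its moments, or through $R$.*

The moment conditions hold for every finite data set and for all bounded data, such as images. The theorem places no condition on the stationary points, which may be degenerate, non-isolated or suboptimal.

**Proposition 3.6.** *Fix an architecture satisfying Assumption 3 whose decoder output activation is bounded and has a positive derivative. There are two points $x_\pm$ and a constant $c_*>0$ with the following property. For every $n\ge1$ and every randomized estimator $\hat w\in\mathsf W$ based on $n$ independent data points, some distribution $\pi$ on $\{x_-,x_+\}$ gives*
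$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge c_*/n .$$
*For one such architecture, the same bound holds for $\mathbb E[s(\hat w)^2]$ for all large $n$.*

A method that makes $n$ evaluations sees at most $n$ data points. The exponent in Theorem 3.5(i) therefore cannot be improved.

### 3.3 Variants of VAE

The $\beta$-VAE (Higgins et al., 2017) multiplies the KL term of the ELBO by $\beta$. The IWAE (Burda et al., 2016) maximizes the expected logarithm of an average of $K$ importance weights.

**Corollary 3.7.** *Theorem 3.5 holds for the $\beta$-VAE objective with either estimator, and for the IWAE objective with the pathwise estimator. The constants depend on $\beta$ and $K$.*

## 4 DISCUSSION

For a fixed Deep Gaussian VAE with the activations above, a local stochastic gradient method attains the exponent allowed by the statistical lower bound. SGD and Adam also converge polynomially faster than $n^{-1/2}$, once their hyperparameters and output rule are changed.

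These results have limits. Our worst-case bound on $\Lambda$ is exponential in $d$. For a large network it improves on $D/r$ only at extremely small $r$, and until then our worst-case guarantee is the dimension-free entry of Theorem 3.3. Under Assumptions 1 and 2 alone, a dimension-free improvement should not be expected (Arjevani et al., 2023). We also need more data moments than the four assumed in [SGL], and Assumption 3 excludes CELU, which they allow. It would be useful to find architectures for which $\Lambda$ is provably small, and to decide whether the logarithms can be removed.

# Supplementary Materials

## A ADDITIONAL METHODOLOGICAL DETAILS

The recursive estimate below is that of Nguyen et al. (2017) and Fang et al. (2018). Fujisawa and Sato (2021) use such an estimate in variational inference. Sample sizes that depend on the step length appear in Arjevani et al. (2020). Clipping is a standard way to obtain concentration from second moments (Gorbunov et al., 2020).

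Let $\operatorname{clip}_\tau$ be the projection onto the centred Euclidean ball of radius $\tau$, and let $\lambda=2\log n$. Every sum uses fresh samples.

**Algorithm 1.** Run $\mathrm{Stage}(\cdot,2^{-j}G)$ for $j=0,1,2,\dots$. Start the first stage at $w_0$, and each later stage at the output of the previous one. Stop when a further evaluation would exceed the budget $n$. Return the output of the last completed stage, or $w_0$ if there is none.

$\mathrm{Stage}(u,r)$ uses $b=\lceil32\lambda G^2/r^2\rceil$ and $\tau=r/(8\lambda)$, and proceeds as follows.

1. *Refresh.* Set $H=\sum_{i=1}^b\operatorname{clip}_\tau\big(g(u;\xi_i)/b\big)$ and $t=0$.
2. *Step.* Set $u^+=\Pi(u+H/L)$ and $\Delta=\|u^+-u\|$. If $L\Delta\le4r$, end the stage and output $u^+$.
3. Set $t\leftarrow t+\Delta$. If $t>G/L$, set $u\leftarrow u^+$ and go to 1.
4. *Update.* With $b'=\lceil bL\Delta/G\rceil$, set
$$H\leftarrow H+\sum_{i=1}^{b'}\operatorname{clip}_\tau\Big(\frac{g(u^+;\xi_i)-g(u;\xi_i)}{b'}\Big).$$
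Then set $u\leftarrow u^+$ and go to 2.

## B CONVERGENCE PROOFS

### B.1 Proof of Proposition 3.1

The intervals $[\mathcal L(u_j),\mathcal L(u_{j+1})]$ have disjoint interiors. They lie in $\mathcal L(\mathsf W)$, because $\mathsf W$ is connected. One endpoint of the $j$-th interval is the value of $\mathcal L$ at a point where $s\le r_j$. Let $I_j$ be the subinterval of length $r_j^2/(AL)$ adjacent to that endpoint.

Since $A\ge1$, the interval $I_j$ lies in the set defining $V(t)$ for every $t\ge r_j$. Hence
$$\sum_j r_j^2\,\mathbf 1\{r_j\le t\}\le AL\,V(t)\qquad\text{for all }t>0 .$$
Multiply by $t^{-2}$ and integrate over $[r,\infty)$. Since $r_j\ge r$, the left side becomes $\sum_jr_j$. ∎

### B.2 Proof of Proposition 3.2

The first claim follows from $V\le D$. For the second, we parameterize $\mathsf W$ so as to remove its boundary. Define $\Psi$ on $\mathbb R^d$ block by block, treating vectors as one-column matrices, by
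$$Y\longmapsto 2a\,Y(\mathrm I+Y^\top Y)^{-1}.$$
This map is real analytic. It keeps the singular vectors and sends a singular value $t$ to $2at/(1+t^2)$. Thus $\Psi(\mathbb R^d)\subseteq\mathsf W$, and every point of $\mathsf W$ has a preimage whose blocks have spectral norm at most $1$. In particular $\Psi(Q)=\mathsf W$, where $Q=[-1,1]^d$.

Set
$$F=\mathcal L\circ\Psi,\qquad f(\vartheta)=F(\cos\vartheta_1,\dots,\cos\vartheta_d),\qquad M_k=\max_i\sup_\vartheta|\partial_i^kf(\vartheta)| .$$
If $\mathcal L$ is $C^\infty$ near $\mathsf W$, every $M_k$ is finite. The proposition then follows from part (i) of the next lemma.

**Lemma B.1.** *Let Assumption 1 hold, and let $\mathcal L$ be $C^\infty$ near $\mathsf W$. As $r\to0$:*

*(i) $\Lambda(r)=\mathcal O(r^{-\eta})$ for every $\eta>0$.*

*(ii) If $M_k\le(C_1k)^{4k}$ for all $k\ge1$, then $\Lambda(r)=\mathcal O\big(\log^{4d+5}(1/r)\big)$.*

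*The constants depend only on $\mathsf W$, $L$, $D$, $\eta$ and the bounds on the $M_k$.*

*Proof.* **Reduction to a polynomial.** Let $r\le L$. Suppose that a polynomial $P$ of degree at most $p$, with $p\ge1$, satisfies
$$|F-P|\le r\quad\text{and}\quad\|\nabla F-\nabla P\|\le r\qquad\text{on }Q.\tag{2}$$
Let $t$ belong to the set defining $V(r)$. There is $y\in Q$ such that $w=\Psi(y)$ satisfies $s(w)\le r$ and $|t-F(y)|\le r^2/L\le r$.

For any $\nu\in N_{\mathsf W}(w)$, the point $y$ maximizes $\langle\nu,\Psi(\cdot)\rangle$ over $\mathbb R^d$, so $\mathrm D\Psi(y)^\top\nu=0$. Take $\nu$ closest to $\nabla\mathcal L(w)$. With $C_\Psi=\max_Q\|\mathrm D\Psi\|$, we get
$$\|\nabla F(y)\|=\|\mathrm D\Psi(y)^\top(\nabla\mathcal L(w)-\nu)\|\le C_\Psi r .$$
Define $\tilde P(y,y')=P(y)+2ry'$ on $\mathbb R^{d+1}$. Then $t=\tilde P(y,y')$ for some $y'\in[-1,1]$, and $\|\nabla\tilde P(y,y')\|\le(C_\Psi+3)r$. Lemma D.1 gives
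$$V(r)\le15(d+1)^2(C_\Psi+3)\,(2p)^{d+1}\,r.\tag{3}$$

**Choice of the polynomial.** The function $f$ is even and $2\pi$-periodic in each variable. Let $(c_j)_{j\in\mathbb N^d}$ be its cosine coefficients, and write $|j|=\max_ij_i$. Integrating by parts $k$ times in a coordinate with the largest frequency gives $|c_j|\le2^dM_k|j|^{-k}$ for $j\ne0$. On $Q$ we therefore have
$$F(y)=\sum_jc_j\prod_{i=1}^d\mathsf T_{j_i}(y_i),$$
where the Chebyshev polynomials satisfy $|\mathsf T_m|\le1$ and $|\mathsf T_m'|\le m^2$ on $[-1,1]$.

Let $P$ be the sum of the terms with $|j|\le N$, where $N\ge1$. Its degree is at most $dN$. At most $d(m+1)^{d-1}$ indices have $|j|=m$. So, for $k\ge d+3$, both errors in (2) are at most
$$C_dM_k\sum_{m>N}m^{d+1-k}\le C_dM_kN^{d+2-k},\tag{4}$$
where $C_d$ depends only on $d$.

For (i), fix $k$ such that $(d+1)/(k-d-2)\le\eta$. By (4), condition (2) holds with $N=\mathcal O(r^{-1/(k-d-2)})$. Then (3) gives $V(r)=\mathcal O(r^{1-\eta})$.

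For (ii), take $k=\lceil\log(1/r)\rceil$ and $N=\lceil\mathrm e^2(C_1k)^4\rceil$. The right side of (4) is at most $C_dN^{d+2}\mathrm e^{-2k}$. For small $r$ this is at most $\mathrm e^{-k}\le r$. Then (3) gives $V(r)=\mathcal O(r\log^{4d+4}(1/r))$.

In both cases, insert the bound in the definition of $\Lambda$ for small arguments, and use $V\le D$ for the others. ∎

### B.3 Proof of Theorem 3.3

**Accuracy of the gradient estimate.** Consider the algorithm run without a budget. A *cycle* starts with a refresh and ends just before the next one. Fix a cycle in a stage with accuracy $r\le G$, and condition on its past.

Let $Y_1,Y_2,\dots$ be its summands before clipping, in order, followed by zeros once the cycle has ended. Write $\mathbb E_{i-1}$ for the expectation given everything before $Y_i$. The steps followed by an update in this cycle have total length at most $G/L$. Hence, by Assumptions 1 and 2,
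$$\sum_i\mathbb E_{i-1}\|Y_i\|^2\le\frac{G^2}b+\sum_{\text{updates}}\frac{L^2\Delta^2}{b'}\le\frac{G^2}b+\frac{GL}b\sum_{\text{updates}}\Delta\le\frac{2G^2}b\le\frac{r^2}{16\lambda}.$$
At the end of each batch, the sum of the $\mathbb E_{i-1}Y_i$ so far telescopes to the gradient at the current point.

We have $\|y-\operatorname{clip}_\tau y\|=(\|y\|-\tau)_+\le\|y\|^2/(4\tau)$. Clipping therefore changes this sum of conditional means by at most $r/8$. The centred clipped summands have norm at most $2\tau$. By Lemma D.2(i), their partial sums reach norm $r/2$ with probability at most
$$2\exp\left(-\frac{r^2/4}{r^2/(8\lambda)+r^2/(12\lambda)}\right)\le2\mathrm e^{-\lambda}=\frac2{n^2}.$$
At most $n$ cycles start within the budget. Thus there is an event $\mathcal E$ of probability at least $1-2/n$ on which every estimate completed within the budget satisfies $\|H-\nabla\mathcal L(u)\|\le r$. We work on $\mathcal E$.

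**Length of a stage.** The projection satisfies $H-L(u^+-u)\in N_{\mathsf W}(u^+)$, which implies $\langle H,u^+-u\rangle\ge L\Delta^2$. Together with smoothness, these two facts give
$$s(u^+)\le2L\Delta+r,\qquad\mathcal L(u^+)-\mathcal L(u)\ge\tfrac12L\Delta^2-r\Delta .$$
So the output of a completed stage satisfies $s\le9r$.

Every other step has $L\Delta>4r$. It therefore satisfies $s(u^+)\le3L\Delta$ and increases $\mathcal L$ by at least $L\Delta^2/4$. Apply Proposition 3.1 to these steps, with $r_j=3L\Delta_j$ and $A=36$. Their total length is at most $12\Lambda(r)$. This also holds for an unfinished stage.

**Cost of a stage.** The first refresh costs $b$ evaluations. Each later refresh costs $b$ and follows a stretch of path of length more than $G/L$. An update costs $2b'\le4bL\Delta/G$, because $bL\Delta/G\ge4br/G\ge1$. Also $b\le33\lambda G^2/r^2$. The total cost of all batches begun in the stage is therefore at most
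$$b\Big(1+\frac{60L\Lambda(r)}G\Big)\le\frac{66\,G\,(G+60L\Lambda(r))\log n}{r^2}.$$

**Conclusion.** Suppose that $r>0$ satisfies
$$n\ge\frac{88\,G\,(G+60L\Lambda(r))\log n}{r^2}.\tag{5}$$
If $r\le G$, choose $j\ge0$ with $2^{-j}G\in[r,2r)$. Since $\Lambda$ is nonincreasing, summing a geometric series shows that the batches begun in stages $0,\dots,j$ cost at most $n$ in total. None of them is interrupted by the budget, so stage $j$ is completed. Hence $s(\hat w_n)\le18r$ on $\mathcal E$. This is also true if $r>G$, because $s\le G$ on $\mathsf W$. Therefore
$$\mathbb E[s(\hat w_n)^2]\le324r^2+2G^2/n .$$

Two choices of $r$ satisfy (5). The first is
$$r^2=\frac{88\,G\,(G+60L\Lambda(G/\sqrt n))\log n}{n},$$
for which $r\ge G/\sqrt n$. The second uses $\Lambda(r)\le D/r$:
$$r=\max\left\{\Big(\frac{176\,G^2\log n}n\Big)^{1/2},\Big(\frac{10560\,GLD\log n}n\Big)^{1/3}\right\}.$$
They give the two entries of the minimum. ∎

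### B.4 Proof of Theorem 3.4

Set
$$h=\frac1{16\kappa L},\qquad P_k=\operatorname{Diag}(1+v_k/\delta)^{-1/2},\qquad y_k=P_km_k .$$
Then $w_{k+1}-w_k=(h/T)\,y_{k+1}$. Write $J=\lfloor n/T\rfloor\ge n/(2T)$ and $u_j=w_{jT}$.

**A good event.** Let $\chi_k$ be the indicator that $w_0,\dots,w_k\in\mathsf W$. By Markov's inequality, with probability at least $1-1/n$ we have $\chi_k\|g_{k+1}\|\le\bar G$ for all $k<n$.

For $j<J$ and $1\le i\le T$, let
$$S_{j,i}=\sum_{k=jT}^{jT+i-1}\chi_kP_k\big(g_{k+1}-\nabla\mathcal L(w_k)\big).$$
The matrix $\chi_kP_k$ has norm at most $1$ and is determined before the batch defining $g_{k+1}$ is drawn. So $S_{j,i}$ is a sum of $iB$ martingale differences, each with $L^q$ norm at most $2G_q/B$. Lemma D.2(ii) bounds its $L^q$ norm by $2G_q\sqrt{qT/B}$. There are at most $n$ pairs $(j,i)$. By Markov's inequality, with probability at least $1-1/n$ they all satisfy $\|S_{j,i}\|\le2\bar G\sqrt{qT/B}$.

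The part of $\Omega$ where one of these two events fails contributes at most $2G^2/n$ to the expectation. We now work on the intersection of $\Omega$ with both events. There,
$$\|m_k\|\le\bar G,\qquad\kappa^{-1}\mathrm I\preceq P_k\preceq\mathrm I,\qquad\|P_{k+1}-P_k\|\le(1-\beta_2)\kappa^2 .$$
The last bound holds because $v\mapsto(1+v/\delta)^{-1/2}$ is $1/(2\delta)$-Lipschitz on $[0,\infty)$, and each coordinate of $v_k$ changes by at most $(1-\beta_2)\bar G^2$ per step.

**One block.** The recursion for $m_k$ gives the identity
$$y_{k+1}=P_kg_{k+1}-\frac{\beta_1}{1-\beta_1}(y_{k+1}-y_k)+\frac{(P_{k+1}-P_k)m_{k+1}}{1-\beta_1}.$$
The middle term telescopes when we sum over $k$. Hence, for $1\le i\le T$,
$$\Big\|w_{jT+i}-u_j-\frac hT\sum_{k=jT}^{jT+i-1}P_k\nabla\mathcal L(w_k)\Big\|\le h\,e_n.\tag{6}$$
Let $r_j=\|\nabla\mathcal L(u_j)\|$ and $\rho_j=\max_{i\le T}\|w_{jT+i}-u_j\|$. By (6), $\rho_j\le h(r_j+L\rho_j+e_n)$, so $\rho_j\le2h(r_j+e_n)$.

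Let $\bar P_j$ be the average of the $P_k$ over the block. Taking $i=T$ in (6) gives
$$u_{j+1}-u_j=h\big(\bar P_j\nabla\mathcal L(u_j)+R_j\big),\qquad\|R_j\|\le L\rho_j+e_n\le\frac{r_j}{8\kappa}+2e_n.\tag{7}$$
If $r_j\ge16\kappa e_n$, then $\|R_j\|\le r_j/(4\kappa)$, and smoothness yields
$$\mathcal L(u_{j+1})-\mathcal L(u_j)\ge\frac{3hr_j^2}{4\kappa}-\frac L2\Big(\frac{5hr_j}4\Big)^2\ge\frac{hr_j^2}{2\kappa}=\frac{r_j^2}{32\kappa^2L}.$$

**Conclusion.** If $r_j\ge\max\{r,16\kappa e_n\}$ for all $j<J$, then Proposition 3.1 with $A=32\kappa^2$ gives $\sum_jr_j\le32\kappa^2L\Lambda(r)$. In all cases, therefore,
$$\min_{j<J}r_j\le r+16\kappa e_n+\frac{64\kappa^2LT\Lambda(r)}n .$$
By (7) and the bound on $\rho_j$, every block satisfies
$$\frac{7r_j}{8\kappa}-2e_n\le\frac{\|u_{j+1}-u_j\|}h\le2(r_j+e_n).$$
The block with the smallest displacement thus has
$$\|\nabla\mathcal L(\tilde w_n)\|\le\frac{8\kappa}7\Big(2\min_{j<J}r_j+4e_n\Big).$$
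Squaring proves the theorem. ∎

## C DEEP GAUSSIAN VAE

### C.1 Proof of Theorem 3.5 and Corollary 3.7

For $\varepsilon\sim\mathcal N(0,\mathrm I_{d_z})$, set $z=\mu_\phi(x)+\mathrm e^{l_\phi(x)/2}\odot\varepsilon$ and
$$\omega(w;x,\varepsilon)=-\frac{\|x-G_\theta(z)\|^2}{2c^2}-\frac{d_x}2\log(2\pi c^2)+\frac\beta2\Big(\|\varepsilon\|^2-\|z\|^2+\sum_jl_{\phi,j}(x)\Big).$$
Write $\omega_i=\omega(w;x,\varepsilon^{(i)})$. Each objective has the form $\mathcal L(w)=\mathbb E[\ell(w;\xi)]$, where

- $\ell=K^{-1}\sum_i\omega_i$ for the $\beta$-VAE, the VAE being the case $\beta=1$;
- $\ell=\log\big(K^{-1}\sum_i\mathrm e^{\omega_i}\big)$ with $\beta=1$ for the IWAE.

The pathwise estimator is $g=\nabla_w\ell$. Set $X=(1+\|x\|)(1+\max_i\|\varepsilon^{(i)}\|)$. Below, $C$ denotes constants that depend only on the architecture, $a$, $c$, $\beta$ and $K$, and on $R$ when it appears.

**Lemma C.1.** *There is $c_0>0$ such that the following holds for every $\xi$ and every real $w$ with $\|w\|_\infty\le a+1$. The function $\zeta\mapsto\ell(w+\zeta;\xi)-\ell(w;\xi)$ extends holomorphically to $\{\zeta\in\mathbb C^d:\|\zeta\|<c_0X^{-2}\}$, and its modulus there is at most $2$.*

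*Proof.* The activations are Lipschitz on $\mathbb R$. At the real point $w$, every encoder layer therefore has norm at most $C(1+\|x\|)$. Since $l_\phi$ is bounded, $z$ and every decoder layer have norm at most $CX$.

Perturb $w$ by $\zeta$, with $\|\zeta\|\le1$. If the input $y$ of a layer changes by $\Delta y$, its pre-activation changes by at most
$$(a+2)\|\Delta y\|+\|\zeta\|(\|y\|+1).$$
While this is less than $\rho_0$, Assumption 3 shows that the output is holomorphic and changes by at most $C$ times as much.

Let $\|\zeta\|<c_0X^{-2}$ with $c_0$ small. By induction over the layers, all pre-activations remain in the strip, and:

- the encoder layers, including $\mu_\phi$ and $l_\phi$, change by at most $C(1+\|x\|)\|\zeta\|$;
- $z$ and the decoder layers change by at most $CX\|\zeta\|$.

Extend the squared norms in $\omega$ as sums of squares. Each $\omega_i$ then changes by some $\Delta_i$ with $|\Delta_i|\le CX^2\|\zeta\|\le1/2$, after decreasing $c_0$ if necessary. This proves the claim for the $\beta$-VAE.

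For the IWAE, the change in $\ell$ is the logarithm of a convex combination of the numbers $\mathrm e^{\Delta_i}$, with weights independent of $\zeta$. This combination lies within $\mathrm e^{1/2}-1<2/3$ of $1$. Its logarithm is holomorphic and has modulus at most $\log3<2$. ∎

**Assumptions 1 and 2.** We have $|\ell|\le CX^2$. By Lemma C.1 and Cauchy's estimates, the derivatives of $\ell$ of order $k\ge1$ along unit directions are at most $2\,k!\,(X^2/c_0)^k$ near $\mathsf W$. All moments of $X$ are finite, so we may differentiate under the expectation any number of times. Thus $\mathcal L$ is $C^\infty$ near $\mathsf W$, and the pathwise estimator is unbiased.

The cases $k=1$ and $k=2$ show that $\|g\|\le CX^2$ and that $g(\cdot\,;\xi)$ is $CX^4$-Lipschitz on the convex set $\mathsf W$. Hence Assumptions 1 and 2 hold, and every $G_q$ is finite.

The score function estimator is the average over the $K$ draws of $\big(\nabla_\theta\omega,\ \omega\,\nabla_\phi\log q_\phi(z|x)\big)$. The score is computed with $z$ held fixed and then evaluated at the reparameterized point, where it equals
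$$\sum_j\Big(\mathrm e^{-l_{\phi,j}/2}\,\varepsilon_j\,\nabla_\phi\mu_{\phi,j}+\tfrac12(\varepsilon_j^2-1)\nabla_\phi l_{\phi,j}\Big).$$
This estimator is unbiased, by differentiation of the Gaussian density and because the score has mean zero. Cauchy's estimates also apply to $\omega$, $\mu_\phi$ and $l_\phi$. So the estimator and its derivative in $w$ are bounded by $C$ times a fixed power of $X$, and the same conclusions follow.

We may take $L,G\ge1$, and we have $D\le G\operatorname{diam}\mathsf W$.

**The critical length.** The map $\vartheta\mapsto\Psi(\cos\vartheta_1,\dots,\cos\vartheta_d)$ is real analytic and periodic. It therefore extends holomorphically, with bounded derivative, to a complex neighbourhood of $\mathbb R^d$ of fixed width.

Compose it with $\ell(\cdot\,;\xi)$. By Lemma C.1, there is $c_1>0$ such that, in each variable $\vartheta_i$, the composition is holomorphic on the disc of radius $c_1X^{-2}$ around any real point. On this disc it differs from its value at the centre by at most $2$. Cauchy's estimates give
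$$M_k\le2\,k!\,c_1^{-k}\,\mathbb E[X^{2k}]\qquad(k\ge1).$$
By Lemma B.1(i), $\Lambda(r)=\mathcal O(r^{-\eta'})$ for every $\eta'>0$. The constant depends on $\pi$ only through moment bounds.

If $\mathbb E[\mathrm e^{\|x\|/R}]\le2$, then $\mathbb E(1+\|x\|)^{2k}\le(Ck)^{2k}$. The independent Gaussian factor of $X$ contributes at most $(Ck)^k$. Hence $M_k\le(Ck)^{4k}$, and Lemma B.1(ii) gives $\Lambda(r)=\mathcal O(\log^{4d+5}(1/r))$. In this case $G_q$ is at most $C$ times a fixed power of $q$.

**The rates.** Part (i) and its logarithmic version follow by inserting these bounds on $\Lambda$ in Theorem 3.3.

For (ii), apply Theorem 3.4 with $r=1/n$. The choices of $T$ and $\beta_2$ give $e_n=\mathcal O(\sqrt q\,\bar G\kappa^2n^{-1/3})$. The bound becomes
$$\mathcal O\Big(n^{-2/3}\kappa^6\big(1+\Lambda(1/n)^2+q\,\bar G^2\kappa^4\big)\Big).$$
For fixed $q$, both $\bar G$ and $\kappa$ are $\mathcal O(n^{2/q})$. Taking $q\ge\max\{2,48/\eta\}$ and $\eta'=\eta/4$ gives $\mathcal O(n^{-2/3+\eta})$. For sub-exponential data and $q=2+\log n$, both $\bar G$ and $\kappa$ grow at most like fixed powers of $\log n$. This gives the logarithmic version. ∎

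### C.2 Proof of Proposition 3.6

We use Le Cam's two-point method. Let $\sigma$ be the output activation. Let $x_\pm$ have first coordinate $\pm(1+\sup|\sigma|)$ and all other coordinates zero. Set
$$\pi_t=(\tfrac12+t)\delta_{x_+}+(\tfrac12-t)\delta_{x_-},$$
and let $\mathcal L_t$ be the corresponding ELBO.

Let $b$ and $U$ be the bias and the pre-activation of the first output neuron of the decoder. Then
$$\partial_b\mathcal L_t=(\tfrac12+t)\psi_++(\tfrac12-t)\psi_-,\qquad\psi_\pm(w)=c^{-2}\,\mathbb E_{q_\phi(\cdot|x_\pm)}\big[(x_{\pm,1}-\sigma(U))\,\sigma'(U)\big].$$
The functions $\psi_\pm$ are continuous and $\psi_+>0>\psi_-$. By compactness, $\psi_+-\psi_-\ge c_2>0$ on $\mathsf W$. Consequently, for every $w\in\mathsf W$,
$$|\partial_b\mathcal L_t(w)|^2+|\partial_b\mathcal L_{-t}(w)|^2\ge2c_2^2t^2.\tag{8}$$
Take $t=1/(8\sqrt n)$. Bounding the KL divergence by the $\chi^2$ divergence gives
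$$\mathrm{KL}(\pi_t\|\pi_{-t})\le\frac{4t^2}{1/4-t^2}\le18t^2.$$
By Pinsker's inequality, the laws of $\hat w$ under $\pi_t$ and $\pi_{-t}$ are at total variation distance at most $1/2$. Integrate (8) against their common part. For one of the two distributions, the expected square of $\partial_b\mathcal L(\hat w)$ is at least $c_2^2/(128n)$. This proves the first claim.

For the second, take $d_x=d_z=1$ and $G_\theta(z)=\tanh(uz+b)$. Let the encoder output activations be identically zero, so that $q_\phi$ is the prior. With $U=uZ+b$ and $Z\sim\mathcal N(0,1)$,
$$c^2\,\partial_b\mathcal L_t=4t\,\mathbb E[1-\tanh^2U]-\mathbb E[\tanh U\,(1-\tanh^2U)].$$
The function $\tanh\cdot(1-\tanh^2)$ is odd and is positive on $(0,\infty)$. The last expectation therefore has the sign of $b$. At $b=\pm a$ it is bounded away from zero, uniformly in $|u|\le a$, by compactness.

For large $n$, it follows that $\partial_b\mathcal L_{\pm t}$ is negative at $b=a$ and positive at $b=-a$. The set $\mathsf W$ is a product in which $b$ ranges over $[-a,a]$. Hence $s(w)\ge|\partial_b\mathcal L(w)|$ on all of $\mathsf W$, for both distributions, and the previous bound applies to $s$. ∎

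## D TECHNICAL LEMMAS

The first lemma is a form of the quantitative Sard theorem of Yomdin (1983). We include a proof because we need explicit dependence on the degree. It follows the idea of D'Acunto and Kurdyka (2006) of selecting, on each level set, a point of small gradient that lies on a fixed algebraic curve.

**Lemma D.1.** *Let $P$ be a polynomial on $\mathbb R^m$ of degree at most $p$, with $p\ge1$. For every $\rho>0$,*
$$\mathrm{Leb}\big\{P(y):y\in[-1,1]^m,\ \|\nabla P(y)\|\le\rho\big\}\le15m^2(2p)^m\rho .$$

*Proof.* Define $\Phi:\mathbb R^{m}\times\mathbb R\to\mathbb R^m$ by
$$\Phi(y,\alpha)=y+\frac{\nabla(\|\nabla P\|^2)(y)-\alpha\nabla P(y)}{2\rho^2}.$$
Its components are polynomials of degree at most $2p$. By Sard's theorem, $\Phi$ has a regular value $y_*\in[-1,1]^m$. The set $\Gamma=\Phi^{-1}(y_*)$ is then a smooth curve, possibly empty or disconnected.

Let $t=P(y_0)$, with $y_0\in[-1,1]^m$ and $\|\nabla P(y_0)\|\le\rho$. Discarding a null set of values, we may assume that $t$ is a regular value of $P$. The coercive function
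$$y\longmapsto\|\nabla P(y)\|^2+\rho^2\|y-y_*\|^2$$
attains its minimum on $\{P=t\}\subset\mathbb R^m$ at some point $y$. Comparison with $y_0$ shows that the minimum is at most $(1+4m)\rho^2\le5m\rho^2$. Hence
$$\|\nabla P(y)\|\le\sqrt{5m}\,\rho,\qquad\max_i|y_i|\le R_m:=1+\sqrt{5m}.\tag{9}$$
The Lagrange multiplier rule gives $\alpha$ with $\Phi(y,\alpha)=y_*$. So $t$ is a value of $P$ on $\Gamma_0$, the part of $\Gamma$ where (9) holds.

By the area formula on $\Gamma$, the set of values of $P$ on $\Gamma_0$ has measure at most
$$\int_{\Gamma_0}|\mathrm dP|\le\sqrt{5m}\,\rho\sum_{i=1}^m\int_{\Gamma_0}|\mathrm dy_i|\le\sqrt{5m}\,\rho\sum_{i=1}^m\int_{-R_m}^{R_m}\#\big(\Gamma\cap\{y_i=u\}\big)\,\mathrm du .$$
Almost every $u$ is a regular value of $y_i$ on $\Gamma$. For such $u$, the system $\Phi=y_*$ with $y_i=u$ fixed has $m$ equations in $m$ unknowns, and its Jacobian is invertible at every real solution. By Bézout's theorem it has at most $(2p)^m$ real solutions.

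The measure is therefore at most $2m\sqrt{5m}\,R_m(2p)^m\rho\le15m^2(2p)^m\rho$. ∎

**Lemma D.2.** *Let $(Z_i)$ be martingale differences in $\mathbb R^d$, with partial sums $S_k$.*

*(i) If $\|Z_i\|\le M$ and $\sum_i\mathbb E_{i-1}\|Z_i\|^2\le v$ almost surely, then for all $t>0$,*
$$\mathbb P\Big(\sup_k\|S_k\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2Mt/3}\Big).$$

*(ii) For $q\ge2$, $\ \|S_k\|_{L^q}^2\le(q-1)\sum_{i\le k}\|Z_i\|_{L^q}^2$.*

*Proof.* Part (i) is the Bernstein form of Theorem 3.4 of Pinelis (1994), applied in a Hilbert space.

Part (ii) is standard, and we recall the argument. Let $\varphi(t)=\|S_{k-1}+tZ_k\|_{L^q}^2$. We may assume that $S_{k-1}$ is not almost surely zero, so that $\varphi>0$ by Jensen's inequality. The martingale property gives $\varphi'(0)=0$. The Hessian of $y\mapsto\|y\|^q$ has norm at most $q(q-1)\|y\|^{q-2}$, so Hölder's inequality gives $\varphi''\le2(q-1)\|Z_k\|_{L^q}^2$. Thus $\varphi(1)\le\varphi(0)+(q-1)\|Z_k\|_{L^q}^2$, and the claim follows by induction on $k$. ∎
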